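# Learning $k$ Per-Layer Learning Rates from Gradients Alone: A Tight $2^k$ Worst-Case Cost on Polyak–Łojasiewicz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many optimizers for neural networks infer a learning rate for each layer from the gradients they observe. We determine the worst-case cost of this task when loss values are not used. The loss has $k$ layers with unknown Lipschitz constants in $[1,\rho]$, and it satisfies the Polyak–Łojasiewicz inequality with condition number $\kappa$ in the norm that these constants define. With the right rates, gradient descent reaches relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps. We prove that for $\kappa\ge16$, every deterministic gradient-only method needs $\Omega(\min\{e^{k/10},\kappa\rho\})$ queries just to halve the loss gap. When $\kappa$ and $1/\epsilon$ exceed fixed polynomials in $k$, the optimal number of queries is $\min\{2^k,\rho\}$ for deterministic methods and $\min\{2^k,\sqrt\rho\}$ for randomized ones, up to factors polynomial in $k$, $\kappa$, $\log\rho$ and $\log(1/\epsilon)$. The bound $2^k$ is attained by a new method based on secant estimates of the Lipschitz constants. The lower bounds hold even with exact derivatives of every order, whereas access to loss values makes the cost polynomial in the same four quantities.

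**Keywords** Neural networks · Adaptive learning rate · Lipschitz constant · Oracle complexity · Polyak–Łojasiewicz inequality

## 1 Introduction

The layers of a deep network can operate at very different scales. In some architectures, gradient magnitudes at initialization vary exponentially with depth [1]. Training a network with $k$ layers means solving

$$\min_w f(w),\qquad w=(w_1,\dots,w_k),\tag{1}$$

and the natural response to different scales is to give each layer its own learning rate:

$$w_i^{t+1}=w_i^t-\alpha_i\nabla_if(w^t).\tag{2}$$

If the gradient has Lipschitz constant $L_i$ in layer $i$, in the joint sense of Definition 1 below, the standard choice is $\alpha_i=1/L_i$. In practice these constants are unknown.

Ioannou, Tagaris and Stafylopatis [2], following [3], ask whether the Lipschitz constant can be learned while the network trains. Their optimizer, AdaLip, estimates it for each layer from consecutive gradients. Like every method in the adaptive framework they consider, it never evaluates the loss.

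This study asks how well any such method can do on losses that satisfy the Polyak–Łojasiewicz (PL) inequality. These losses have no spurious stationary points, and (2) converges linearly on them. Nevertheless, finding suitable rates can be exponentially harder than training with them. For example, take condition number 16 and Lipschitz constants between $1$ and $2^k$. Tuned per-layer rates halve the loss gap in 12 steps, and a method that reads loss values does so in $O(k^3)$ queries without knowing the constants. Every method that reads only gradients needs $\Omega(e^{k/10})$ queries in the worst case.

## 2 Related Work

Most adaptive optimizers use gradients only. Besides AdaLip, examples are AdaGrad [4], Adam [5], LARS [6] and hypergradient descent [7]. Such methods are also called objective-function-free [8]. For convex losses, Malitsky and Mishchenko [9] showed that secant estimates of the Lipschitz constant suffice to choose a single learning rate.

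There are also guarantees against the best vector of learning rates. Kunstner et al. [10] compete with the optimal diagonal preconditioner within a factor $\sqrt{2d}$ in dimension $d$. Gao et al. [11] compete with it asymptotically through online learning. These guarantees use convexity, and the methods evaluate the loss.

The PL inequality [12, 13] is a common model for over-parameterized networks [14]. For a known norm, the complexity $\kappa\log(1/\epsilon)$ of gradient descent is optimal [15]. The price of unknown scalar parameters has been studied in stochastic optimization. The lower bounds of [16–18] hide information in rare samples, and grid search provides upper bounds [17–19]. We borrow the rare-sample device in Theorem 2.

The closest work is that of Chewi, Bubeck and Salim [20]. They show that finding an $\epsilon$-stationary point in one dimension takes $\Theta(\epsilon^{-2})$ deterministic gradient queries, $\Theta(\epsilon^{-1})$ randomized ones, and $\Theta(\log(1/\epsilon))$ queries with function values. A related separation holds for nonsmooth functions [21]. We take two ideas from [20]: hiding steep parts of a function between the queries, and detecting them by random sampling. Their hard functions are hard for tuned gradient descent too. Ours must be easy for it, and for any fixed number of layers, grid search solves them at logarithmic cost in $\rho$. The new part of the lower bound is a coupling that forces a method to make the right choice in many layers at once.

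Our contributions, for smooth PL losses, are as follows:

- Lower bounds for all gradient-only methods that are exponential in the number of layers when the range $\rho$ of the Lipschitz constants is exponentially large (Theorem 1).
- A deterministic gradient-only method whose cost is $2^k$ times a polynomial in $k$, $\kappa$ and logarithms. It improves on grid search, and its base 2 is optimal (Theorem 3).
- The deterministic and randomized complexities for every $k$ and $\rho$, up to such polynomial factors, when $\kappa$ and $1/\epsilon$ exceed fixed polynomials in $k$ (Corollary 1).
- An exponential lower bound for least squares with unbiased noisy gradients, again for exponentially large $\rho$ (Theorem 2).

## 3 Theoretical Analysis

### 3.1 Preliminaries

Layer $i$ has weights $w_i\in\mathbb R^{d_i}$. All bounds hold for arbitrary layer sizes $d_i\ge1$. We identify a vector in one layer with the full vector that is zero in the other layers. The norm $\|\cdot\|$ is Euclidean. For $L\in(0,\infty)^k$, put

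$$\|v\|_L^2=\sum_iL_i\|v_i\|^2,\qquad \|g\|_*^2=\sum_i\frac{\|g_i\|^2}{L_i}.$$

The loss gap is $\Delta(w)=f(w)-\inf f$. Throughout, $k\ge2$, $\rho\ge2$, $\kappa\ge1$ and $0<\epsilon\le1/2$.

**Definition 1** A differentiable function $f$, bounded below, belongs to $\mathcal F(L,\kappa)$ if for all $w,w'$,

$$\|\nabla f(w)-\nabla f(w')\|_*\le\|w-w'\|_L,\tag{3}$$

$$\|\nabla f(w)\|_*^2\ge\frac2\kappa\Delta(w).\tag{4}$$

The class $\mathcal F_k(\rho,\kappa)$ is the union of $\mathcal F(L,\kappa)$ over $L\in[1,\rho]^k$.

Training starts at the origin, and $w$ is an *$\epsilon$-solution* if $\Delta(w)\le\epsilon\Delta(0)$.

**Definition 2** A *gradient-only method* knows the layer sizes, $\rho$, $\kappa$ and $\epsilon$, but not $L$. It queries $\nabla f$ at points chosen by an arbitrary measurable rule from the earlier answers and, if randomized, from a random seed. It succeeds if one of its query points is an $\epsilon$-solution.

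Let $N_{\rm det}$ be the least number of queries with which a deterministic method succeeds on all of $\mathcal F_k(\rho,\kappa)$. Define $N_{\rm rand}$ likewise for randomized methods, with success probability at least $1/2$. Thus the lower bounds do not require a method to recognize a solution. Our algorithms return one explicitly.

### 3.2 Background

We first collect some standard facts.

**Lemma 1** *Let $f\in\mathcal F(L,\kappa)$ with $L\in[1,\rho]^k$, and let $g=\nabla f(w)$.*

*(a) If $0\le\alpha_i\le1/L_i$, step (2) decreases $f$ by at least $\frac12\sum_i\alpha_i\|g_i\|^2$.*

*(b) The rates $\alpha_i=1/L_i$ reach an $\epsilon$-solution in $\lceil\kappa\ln(1/\epsilon)\rceil$ steps. The single rate $1/\rho$ does so in $\lceil\kappa\rho\ln(1/\epsilon)\rceil$ steps.*

*(c) The test*

$$\|\nabla f(w)\|^2\le\frac{\epsilon}{\kappa\rho}\|\nabla f(0)\|^2\tag{5}$$

*is passed only by $\epsilon$-solutions. It is passed whenever $\Delta(w)\le\epsilon\Delta(0)/(\kappa\rho)^2$.*

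Gradients therefore suffice to recognize a successful run, which gives two baselines. One can ignore the layers and pay a factor $\rho$. Or one can try every vector of dyadic rates, which takes up to $(2+\log_2\rho)^k$ runs.

### 3.3 The Cost of Learning the Lipschitz Constants

The obstruction can be seen with two scalar layers. Consider

$$\tfrac12(x-y)^2+x+y=\tfrac12(x-y+1)^2+2y-\tfrac12=\tfrac12(x-y-1)^2+2x-\tfrac12 .$$

This function is an endless valley with no stationary point. In the second expression, replace $2y$ by a small sawtooth whose slope is 2 outside narrow intervals, and fade the sawtooth out near the line $x-y+1=0$. The result is a PL loss with a small Lipschitz constant in $x$ and a large one in $y$. The third expression gives a loss in which the roles are reversed. Away from the narrow intervals and from their minimizers, both losses have exactly the gradient of the valley.

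With many layers, we keep the sawtooth on until the total residual is small. A method that treats only some of the layers correctly then receives no confirmation. The next definition describes what this construction needs.

**Definition 3** An *$(M,\mu,R)$-lock* consists of a matrix $J\in\mathbb R^{s\times k}$ with operator norm at most 1, a vector $b\in\mathbb R^k$ with $\|b\|\le R$, and a nonempty family $\mathcal S$ of $s$-element sets of columns, such that:

1. for each $S\in\mathcal S$, the square submatrix $J_S$ satisfies $\sigma_{\min}(J_S)^2\ge\mu>0$;
2. the solution $z_S$ of $J_S^\top z=-b_S$ satisfies $\|z_S\|\le R$;
3. every closed ball of radius 1 contains $z_S$ for at most a fraction $1/M$ of the sets $S\in\mathcal S$.

**Lemma 2** *Suppose that an $(M,\mu,R)$-lock exists, that $\kappa\ge8/\mu$, and that $\epsilon\le5/(6R^2)$. Put $\Lambda=\kappa\mu\rho/(64000R^2)$. Then*

$$N_{\rm det}\ge\min\{M,\Lambda\},\qquad N_{\rm rand}\ge\tfrac14\min\{M,\sqrt\Lambda\}.$$

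**Lemma 3** *There are locks with the following parameters.*

*(a) $M=e^{(k-1)/10}$, $\mu=1/2$ and $R^2=5/3$.*

*(b) For each $\eta\in(0,1)$ and all $k\ge m$: $M=2^{(1-\eta)(k-m)}$, where $m$, $\mu$ and $R$ depend only on $\eta$.*

*(c) $M=2^k/(4\sqrt k)$, $\mu=1/(64k^5)$ and $R=192k^{9/2}$.*

Together these give the main lower bound.

**Theorem 1** *There are absolute constants $c,C>0$ with the following properties.*

*(a) If $\kappa\ge16$, then*

$$N_{\rm det}\ge c\min\{e^{k/10},\kappa\rho\},\qquad N_{\rm rand}\ge c\min\{e^{k/10},\sqrt{\kappa\rho}\}.$$

*(b) For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $\kappa\ge C_\eta$ and $\epsilon\le1/C_\eta$, the bounds in (a) hold with $2^{(1-\eta)k}$ in place of $e^{k/10}$ and $1/C_\eta$ in place of $c$.*

*(c) If $\kappa\ge Ck^5$ and $\epsilon\le1/(Ck^9)$, then*

$$N_{\rm det}\ge c\min\Big\{\frac{2^k}{\sqrt k},\frac{\kappa\rho}{k^{14}}\Big\},\qquad N_{\rm rand}\ge c\min\Big\{\frac{2^k}{\sqrt k},\frac{\sqrt{\kappa\rho}}{k^{7}}\Big\}.$$

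*The bounds hold for $C^\infty$ losses with $L\in\{1,\rho\}^k$, even if each query returns all derivatives of order one and higher.*

The hard losses are nonconvex. With noisy gradients, the same obstruction appears in least squares. Suppose that each query returns, with fresh randomness, a vector $g$ such that

$$\mathbb E[g]=\nabla f(w),\qquad \mathbb E\|g\|_*^2\le2\|\nabla f(w)\|_*^2.\tag{6}$$

This is the strong growth condition. It controls the ratio in the optimal stochastic learning rate of [2, Lemma 6], measured here in the per-layer norm.

**Theorem 2** *Consider any randomized method that makes fewer than $\frac14\min\{e^{(k-1)/10},\rho/40\}$ noisy gradient queries. There are $L\in\{1,\rho\}^k$, a loss $f(w)=\frac12\|Jw-z\|^2$ in $\mathcal F(L,2)$, and an oracle satisfying (6), such that with probability greater than $1/2$ no query point is a $\frac12$-solution. On the same instance, SGD with rates $1/(2L_i)$ satisfies $\mathbb E\Delta(w^t)\le(3/4)^t\Delta(0)$.*

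All proofs are in Appendix A.

## 4 Proposed Optimization Framework

Theorem 1 uses only two possible values for each $L_i$, whereas grid search considers about $\log\rho$ values. We show that one binary choice per layer accounts for the whole exponential cost. The magnitudes of the constants that matter can be learned from gradients.

### 4.1 SubsetLip

Put $K=2k\kappa$. Let $\mathcal G$ consist of the numbers $\frac1{2\rho}(1+\frac1{8K})^j$, $j=0,1,\dots$, that are at most $2K$. Then $|\mathcal G|=O(K\log(K\rho))$. At a point $w$ with gradient $g$, define the *probe* of layer $i$ by

$$P_i(w)=\max_{\tau\in\mathcal G}\frac{\|\nabla_if(w-\tau g_i)-g_i\|}{\tau\|g_i\|},\tag{7}$$

with $P_i(w)=0$ if $g_i=0$. This is the secant quotient of [2, 9], taken at many scales while only one layer moves. Call layer $i$ *significant* at $w$ if $g_i\ne0$ and $\|g_i\|^2/L_i\ge2\Delta(w)/K$.

**Lemma 4** *For $f\in\mathcal F(L,\kappa)$ with $L\in[1,\rho]^k$, we always have $P_i(w)\le L_i$. If layer $i$ is significant at $w$, then $P_i(w)\ge L_i/(4K)$.*

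The method cannot tell which estimates are accurate, so it tries every subset of them. Since probes never overestimate, it can pool the estimates from all runs, including runs that diverge.

**Algorithm 1** SubsetLip

**Input:** $\rho,\kappa,\epsilon$. **Initialize:** $\ell_i=1$ for all $i$, and $T=\lceil8K\kappa\ln(\kappa^2\rho^2/\epsilon)\rceil$.

Repeat the following *sweep*:

1. Set $\alpha_i=1/(4K\ell_i)$ for all $i$. These rates stay fixed during the sweep.
2. For each $S\subseteq\{1,\dots,k\}$, set $w=0$ and do the following $T+1$ times:
   - Query $g=\nabla f(w)$. If (5) holds, return $w$.
   - Set $\ell_i=\max\{\ell_i,P_i(w)\}$ for all $i$.
   - Set $w_i=w_i-\alpha_ig_i$ for all $i\in S$.

**Theorem 3** *On every $f\in\mathcal F_k(\rho,\kappa)$, SubsetLip returns an $\epsilon$-solution within $k+1$ sweeps. The number of gradient queries is*

$$O\big(2^kk^4\kappa^3\log(k\kappa\rho)\log(\kappa\rho/\epsilon)\big).$$

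### 4.2 Layer Search

The enumeration can be avoided if individual steps can be verified. For $g_i\ne0$, define the relative slope

$$u_i(\tau)=\frac{\langle\nabla_if(w-\tau g_i),g_i\rangle}{\|g_i\|^2}.\tag{8}$$

The next algorithm is a form of the standard greedy block descent with backtracking; see [13, 22].

**Algorithm 2** Layer search

Start at $w=0$ and repeat $T'=\lceil8k\kappa\ln(1/\epsilon)\rceil$ times:

1. Query $g=\nabla f(w)$. If $g=0$, stop.
2. For each $i$ with $g_i\ne0$, apply an acceptance test to $\tau=2^{-j}$ for $1\le j\le\lceil\log_2(2\rho)\rceil$. Let $\tau_i$ be the largest accepted value.
3. For the $i$ that maximizes $\tau_i\|g_i\|^2$, set $w_i=w_i-\tau_ig_i$.

Return the final $w$.

The number of tests is at most $Q=T'k\lceil\log_2(2\rho)\rceil=O(k^2\kappa\log\rho\,\log(1/\epsilon))$.

**Theorem 4** *Let $f\in\mathcal F_k(\rho,\kappa)$.*

*(a) Accept $\tau$ if $u_i\ge1/2$ at each of $\lceil2\sqrt\rho\ln(2Q)\rceil$ independent uniform points of $[0,\tau]$. Then Algorithm 2 returns an $\epsilon$-solution with probability at least $1/2$, using $O(\sqrt\rho\,Q\log Q)$ gradient queries.*

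*(b) If loss values are available, accept $\tau$ if $f(w-\tau g_i)\le f(w)-\tau\|g_i\|^2/4$. Then it returns an $\epsilon$-solution using $O(Q)$ loss and gradient queries.*

*(c) If $f$ is convex in each layer separately, accept $\tau$ if $u_i(\tau)\ge1/2$. Then it returns an $\epsilon$-solution using $O(Q)$ gradient queries.*

Parts (b) and (c) are routine and are included for comparison. Combining the upper and lower bounds gives the following.

**Corollary 1**

*(a) If $\kappa\ge16$, $\epsilon=1/2$ and $k\ge10\ln(\kappa\rho)$, then $N_{\rm det}=\Theta(\kappa\rho)$. Gradient descent with a single learning rate is then optimal among deterministic gradient-only methods, up to an absolute constant.*

*(b) If $\kappa\ge Ck^5$ and $\epsilon\le1/(Ck^9)$, then*

$$N_{\rm det}\approx\min\{2^k,\rho\},\qquad N_{\rm rand}\approx\min\{2^k,\sqrt\rho\},$$

*where $\approx$ denotes equality up to factors polynomial in $k$, $\kappa$, $\log\rho$ and $\log(1/\epsilon)$.*

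## 5 Discussion and Future Work

### 5.1 Existing Optimizers

Run on exact gradients, AdaLip, its Adam and RMSProp variants, and the methods of [3–7, 9] are deterministic gradient-only methods. In the regime of Corollary 1(a), with hyperparameters chosen independently of $f$, none of them improves on the worst case of a single learning rate by more than a constant factor. Tuned per-layer rates improve on it by a factor of order $\rho$. Restarts, extra gradient probes and Hessians do not change this conclusion.

### 5.2 Occasional Access to the Loss

Suppose that a method makes $N$ gradient queries and also asks $n$ arbitrary yes-or-no questions about $f$. These could be Armijo tests or comparisons between runs. Simulating all $2^n$ answer sequences gives a gradient-only method with $2^nN$ queries, so Theorem 1 applies to $2^nN$. For $\kappa=16$ and $\rho=2^k$, a polynomial number of gradient queries therefore requires $\Omega(k)$ such questions.

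### 5.3 Impact of Over-Parameterization

The hard losses have an affine space of minimizers. Having more than one minimizer is necessary for the lower bound.

**Proposition 1** *On losses in $\mathcal F_k(\rho,\kappa)$ with a unique minimizer, a deterministic gradient-only method finds an $\epsilon$-solution in $O(k\kappa+\kappa^2\log(1/\epsilon))$ queries.*

With exact gradients, the exponential cost thus needs nonconvexity, non-unique minimizers and the absence of loss values together.

### 5.4 Limitations

These are worst-case results. We do not claim that standard architectures produce the hard losses, and SubsetLip is meant to establish the complexity rather than to be used in practice. We have not optimized the polynomial factors.

In Theorem 2, the weights $L_i$ reflect noise rather than curvature, and the noisy gradients are not required to come from per-sample losses. We do not know whether the upper bound $2^k$ extends to (6), because noisy probes can overestimate.

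## 6 Conclusion

On smooth PL losses, per-layer Lipschitz constants cannot in general be learned efficiently from gradients. Secant estimates find the constants of the significant layers, but they do not reveal which layers those are. In the worst case, and up to polynomial factors, a deterministic method can do no better than to ignore the layers or to try all $2^k$ subsets of them. Evaluating the loss removes this obstruction.

## Appendix A Proofs

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, $\psi'\le3$ and $|\psi''|\le9$. To obtain it, take the $C^1$ piecewise quadratic that rises from 0 to 1 on $[1/6,5/6]$ with second derivative $\pm9$, and mollify it with a kernel supported in $[-1/6,1/6]$. Note that $\psi(t)\le3t$ for $t\ge0$.

The hard losses depend on one coordinate of each layer, so in the lower bounds we write $w\in\mathbb R^k$. For a lock and a set $S\in\mathcal S$, put

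$$\phi(w)=\tfrac12\|Jw\|^2+\langle b,w\rangle,\qquad r_S(w)=Jw-z_S,\qquad e_S=b+J^\top z_S.$$

The vector $e_S$ vanishes on $S$ and has norm at most $2R$. Moreover,

$$\nabla\phi(w)=J^\top r_S(w)+e_S,\tag{A.1}$$

and the left side does not depend on $S$. For a $C^\infty$ function $h:\mathbb R\to[0,1/100]$, define

$$F_{S,h}(w)=\tfrac12\|r_S(w)\|^2+\psi(\|r_S(w)\|^2)\,h(\langle e_S,w\rangle),\qquad H(h)=\sup\big(72h'^2+|h''|\big).\tag{A.2}$$

Two auxiliary results about these functions, Lemmas 5 and 6, are proved at the end.

**Proof of Lemma 1**

Integrating (3) along a segment gives

$$f(w+v)\le f(w)+\langle g,v\rangle+\tfrac12\|v\|_L^2.\tag{A.3}$$

Taking $v_i=-\alpha_ig_i$ proves (a). The choice $\alpha_i=1/L_i$ also shows that $\|g\|_*^2\le2\Delta(w)$. Together with (4), this yields

$$\tfrac2\kappa\Delta(w)\le\|g\|_*^2\le\|g\|^2\le\rho\|g\|_*^2\le2\rho\Delta(w).\tag{A.4}$$

By (a) and (A.4), the two choices of rates in (b) multiply $\Delta$ by at most $1-1/\kappa$ and $1-1/(\kappa\rho)$ per step, respectively. This proves (b).

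If (5) holds, then $\Delta(w)\le\frac\kappa2\|g\|^2\le\frac{\epsilon}{2\rho}\|\nabla f(0)\|^2\le\epsilon\Delta(0)$. If $\Delta(w)\le\epsilon\Delta(0)/(\kappa\rho)^2$, then $\|g\|^2\le\frac{2\epsilon}{\kappa^2\rho}\Delta(0)\le\frac{\epsilon}{\kappa\rho}\|\nabla f(0)\|^2$. This proves (c). □

**Proof of Lemma 2**

Put $\lambda=\kappa\mu/2$. By Lemma 5, the loss $f=F_{S,h}/\lambda$ belongs to $\mathcal F_k(\rho,\kappa)$ whenever $H(h)\le\kappa\mu\rho/(16R^2)=4000\Lambda$.

Call a point $w$ *uninformative* for $(S,h)$ if $\|r_S(w)\|>1$ and $h'=1$ in a neighborhood of $\langle e_S,w\rangle$. By (A.1), $F_{S,h}-\phi$ is constant near such a point. Hence all derivatives of $f$ of positive order agree there with those of $\phi/\lambda$. An uninformative point is not an $\epsilon$-solution, because Lemma 5 gives $\inf f=0$ and

$$F_{S,h}(w)>\tfrac12>\tfrac{5}{6R^2}\cdot0.53R^2\ge\epsilon F_{S,h}(0).$$

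Take a method with $N\ge1$ queries, and run it with the answers given by $\phi/\lambda$. Let $x^1,\dots,x^N$ be its query points. If they are all uninformative for $(S,h)$, then by induction on the queries, the method visits the same points on $f$ and fails.

*Deterministic methods.* Suppose $N<\min\{M,\Lambda\}$. By property 3 of a lock, each $x^t$ satisfies $\|r_S(x^t)\|\le1$ for at most a fraction $1/M$ of the sets $S$. So some $S$ has $\|r_S(x^t)\|>1$ for all $t$. Apply Lemma 6(a) to the numbers $\langle e_S,x^t\rangle$. The resulting $h$ satisfies $H(h)\le4000N\le4000\Lambda$ and makes all the queries uninformative.

*Randomized methods.* Suppose $N<\frac14\min\{M,\sqrt\Lambda\}$, and put $p=1/(4N)$. Draw $S$ uniformly from $\mathcal S$ and $h$ from Lemma 6(b), independently of each other and of the seed. Every draw satisfies $H(h)\le4000/p^2\le4000\Lambda$. The points $x^t$ depend only on the seed. The probability that one of them is not uninformative is therefore at most $N/M+Np<1/2$. By averaging, there is a fixed pair $(S,h)$ on which the method fails with probability greater than $1/2$. □

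**Proof of Lemma 3**

A lock can be extended to more layers by appending zero columns to $J$ and zeros to $b$.

*(a)* Let $s=\lfloor k/2\rfloor$, $J=[I_s,-I_s]/\sqrt2$ and $b=(R/\sqrt{2s})\mathbf 1$, with $R^2=5/3$. Let $\mathcal S$ consist of the sets that contain exactly one element of each pair $\{j,s+j\}$. Then $\|J\|=1$, $\|b\|=R$ and $\sigma_{\min}(J_S)^2=1/2$. For uniform $S$, the point $z_S$ is uniform on $\{\pm R/\sqrt s\}^s$, and its norm is $R$.

If $\|y-z_S\|\le1$, then $y\ne0$ and

$$2\langle y,z_S\rangle\ge\|y\|^2+R^2-1\ge2\|y\|\sqrt{R^2-1}.$$

For fixed $y$, Hoeffding's inequality bounds the probability of this event by

$$\exp\Big(-\frac{s(R^2-1)}{2R^2}\Big)=e^{-s/5}\le e^{-(k-1)/10}.$$

*(c)* Let $s=\lfloor k/2\rfloor$. Let $X\in\mathbb R^{s\times k}$ and $\beta\in\mathbb R^k$ have independent standard Gaussian entries. Almost surely, every $s$-element set $S$ determines a unique $\zeta_S$ with $X_S^\top\zeta_S=-\beta_S$. Call $S$ *good* if each of the following $k$ numbers is at least $1/(4k)$:

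- for $i\in S$, the distance from the column $X_i$ to the span of the other columns of $X_S$;
- for $i\notin S$, the number $|\beta_i+\langle X_i,\zeta_S\rangle|$.

Condition on the other columns in the first case, and on everything except $\beta_i$ in the second. Each number is then the absolute value of a Gaussian of variance 1, so it is below $1/(4k)$ with probability at most $1/(4k)$. Thus each $S$ is good with probability at least $3/4$.

By Markov's inequality, at least half of the sets are good with probability at least $1/2$. Also $\mathbb E(\|X\|_F^2+\|\beta\|^2)=k(s+1)\le k^2$, so $\|X\|,\|\beta\|\le2k$ with probability at least $3/4$. Fix an outcome with both properties, and let $\mathcal S$ be the family of good sets. Then

$$|\mathcal S|\ge\frac12\binom ks\ge\frac{2^k}{4\sqrt k}.$$

Every unit vector in $\mathbb R^s$ has an entry of size at least $k^{-1/2}$. The distance bounds therefore give $\sigma_{\min}(X_S)\ge1/(4k^{3/2})$ for good $S$, and so $\|\zeta_S\|\le8k^{5/2}$.

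For distinct good sets $S,S'$, choose $i\in S'\setminus S$. Since $\beta_i+\langle X_i,\zeta_{S'}\rangle=0$, we have $|\langle X_i,\zeta_S-\zeta_{S'}\rangle|\ge1/(4k)$. Hence $\|\zeta_S-\zeta_{S'}\|\ge1/(8k^2)$.

Now set $J=X/(2k)$ and $b=12k\beta$, so that $z_S=24k^2\zeta_S$. Then $\|J\|\le1$, $\sigma_{\min}(J_S)^2\ge1/(64k^5)$, and $\|b\|,\|z_S\|\le192k^{9/2}$. Distinct points $z_S$ are at distance at least 3, so a unit ball contains at most one of them.

*(b)* Put $\theta=\eta/2$, and take the $(M_0,\mu_0,R_0)$-lock from (c) on $m$ layers. Choose $m$ so large that $M_0^{1-\theta}/2\ge2^{(1-\eta)m}$. Let $n=\lfloor k/m\rfloor$. Form the block-diagonal matrix with $n$ copies of $J$, the vector $(b,\dots,b)/\sqrt{\theta n}$, and the product family $\mathcal S^n$. The associated points are $(z_{S_1},\dots,z_{S_n})/\sqrt{\theta n}$, so we may take $\mu=\mu_0$ and $R=R_0/\sqrt\theta$.

Suppose that such a point is within distance 1 of $(y_1,\dots,y_n)/\sqrt{\theta n}$. Then $\sum_j\|z_{S_j}-y_j\|^2\le\theta n$, so at least $(1-\theta)n$ indices satisfy $\|z_{S_j}-y_j\|\le1$. For independent uniform $S_j$, a union bound over sets of indices shows that this has probability at most

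$$2^nM_0^{-(1-\theta)n}\le2^{-(1-\eta)mn}\le2^{-(1-\eta)(k-m)}.\qquad\square$$

**Proof of Theorem 1**

Insert the three locks of Lemma 3 into Lemma 2.

For (a), the conditions of Lemma 2 read $\kappa\ge16$ and $\epsilon\le1/2$, and $\Lambda$ is an absolute constant times $\kappa\rho$.

For (b), the conditions and the ratio $\Lambda/(\kappa\rho)$ depend only on $\eta$. The case $k<m$ is covered by enlarging $C_\eta$, since success requires at least one query.

For (c), the conditions hold with $C=10^5$, and $\Lambda$ is an absolute constant times $\kappa\rho/k^{14}$.

The proof of Lemma 2 uses only $C^\infty$ losses with $L\in\{1,\rho\}^k$, and it matches all derivatives of positive order. This gives the last assertion. □

**Proof of Theorem 2**

Use the lock of Lemma 3(a). Let $f=\frac12\|r_S\|^2$, with $L_i=1$ for $i\in S$ and $L_i=\rho$ otherwise. Since $\|J\|\le1$, (3) holds. Also

$$\|\nabla f\|_*^2\ge\|J_S^\top r_S\|^2\ge\tfrac12\|r_S\|^2=f,$$

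so $f\in\mathcal F(L,2)$.

Let $N\ge1$ be the number of queries and $p=1/(4N)$, so that $p\rho>40$. The oracle returns

$$g=\nabla f(w)+\xi\,\psi(\|r_S(w)\|^2)\,e_S,$$

where $\xi=1$ with probability $1-p$ and $\xi=-(1-p)/p$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1/p$. We have $\psi(\|r_S\|^2)^2\le3\|r_S\|^2$ and $\|e_S\|_*^2\le4R^2/\rho=20/(3\rho)$. Hence

$$\mathbb E\|g-\nabla f\|_*^2\le\frac{20}{p\rho}\|r_S\|^2\le\tfrac12\|r_S\|^2\le\|\nabla f\|_*^2,$$

which proves (6).

If $\xi=1$ and $\|r_S(w)\|>1$, the answer is $\nabla\phi(w)$ by (A.1), and $f(w)>1/2>f(0)/2$. Run the method on $\nabla\phi$, and draw $S$ uniformly, independently of the seed and the noise. With probability at least $1-N/M-Np>1/2$, all queries of this run have $\|r_S\|>1$ and all $N$ noise variables equal 1. On this event the true run is identical and fails. Averaging gives a fixed $S$ with the same failure bound.

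Finally, by (A.3) and (6), a step with rates $1/(2L_i)$ decreases $f$ in expectation by at least $\frac12\|\nabla f\|_*^2-\frac18\mathbb E\|g\|_*^2\ge\frac14\|\nabla f\|_*^2\ge f/4$. □

**Proof of Lemma 4**

Applying (3) to points that differ only in layer $i$ shows that $\nabla_if$ is $L_i$-Lipschitz in that layer. Thus $P_i(w)\le L_i$. It also follows that the function $u_i$ in (8) is $L_i$-Lipschitz. Moreover, $u_i(0)=1$ and

$$f(w)-f(w-\tau g_i)=\|g_i\|^2\int_0^\tau u_i.\tag{A.5}$$

If layer $i$ is significant, (A.5) gives $\int_0^\tau u_i\le\Delta(w)/\|g_i\|^2\le K/(2L_i)$ for every $\tau\ge0$. Taking $\tau=2K/L_i$, we find a point $\tau^*\le2K/L_i$ with $u_i(\tau^*)\le1/4$. The Lipschitz bound forces $\tau^*\ge3/(4L_i)$. In particular, $1/(2\rho)<\tau^*\le2K$.

Let $\tau$ be the largest element of $\mathcal G$ not exceeding $\tau^*$. Then $\tau^*-\tau\le\tau/(8K)\le1/(4L_i)$, so $u_i(\tau)\le1/2$. By the Cauchy–Schwarz inequality,

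$$P_i(w)\ge\frac{1-u_i(\tau)}{\tau}\ge\frac1{2\tau}\ge\frac{L_i}{4K}.\qquad\square$$

**Proof of Theorem 3**

Fix $L\in[1,\rho]^k$ with $f\in\mathcal F(L,\kappa)$. Any returned point is an $\epsilon$-solution by Lemma 1(c). By Lemma 4, $\ell_i\le L_i$ at all times. Call layer $i$ *learned* if $\ell_i\ge L_i/(4K)$. A learned layer stays learned.

Consider a sweep that ends without returning, and let $\Gamma$ be the set of layers learned at its start. We claim that the sweep learns a new layer. Suppose that it does not, and consider the run with $S=\Gamma$. Its rates satisfy

$$\frac1{4KL_i}\le\alpha_i\le\frac1{L_i}\qquad(i\in\Gamma).$$

At every iterate of this run, all significant layers belong to $\Gamma$, since otherwise a probe would learn a new layer. The layers that are not significant contribute at most $2k\Delta/K=\Delta/\kappa$ to $\|g\|_*^2$. By (4),

$$\sum_{i\in\Gamma}\frac{\|g_i\|^2}{L_i}\ge\frac\Delta\kappa.$$

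By Lemma 1(a), each step therefore multiplies $\Delta$ by at most $1-1/(8K\kappa)$. After $T$ steps, $\Delta\le\epsilon\Delta(0)/(\kappa\rho)^2$. The test (5) is then passed, which is a contradiction.

Hence at most $k$ sweeps end without returning. The total number of queries is at most $(k+1)2^k(T+1)(1+k|\mathcal G|)$, which gives the stated bound. □

**Proof of Theorem 4**

Call $\tau$ *safe* if $\int_0^\tau u_i\ge\tau/4$. If $\tau\le1/(2L_i)$, then $u_i\ge1/2$ on $[0,\tau]$, and all three tests accept $\tau$. So $\tau_i$ exists and is at least $1/(4L_i)$. If only safe values are accepted, then by (A.5) and (4), each iteration decreases $f$ by at least

$$\tfrac14\max_i\tau_i\|g_i\|^2\ge\frac{\|g\|_*^2}{16k}\ge\frac{\Delta}{8k\kappa}.$$

Then $T'$ iterations suffice.

The test in (b) accepts exactly the safe values. In (c), $u_i$ is nonincreasing, so every accepted value is safe.

For (a), suppose that $\tau\le1/2$ is not safe, and let $\nu$ be the measure of $\{u_i<1/2\}\cap[0,\tau]$. The function $(1/2-u_i)_+$ is $\rho$-Lipschitz and vanishes at 0, so it is at most $\rho\nu$ on $[0,\tau]$. Therefore

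$$\frac\tau4<\int_0^\tau(\tfrac12-u_i)_+\le\rho\nu^2,$$

which gives $\nu/\tau\ge1/(2\sqrt\rho)$. Conditionally on the past, the test accepts this $\tau$ with probability at most $1/(2Q)$. A union bound over the at most $Q$ tests completes the proof. □

**Proof of Corollary 1**

Part (a) follows from Theorem 1(a) and Lemma 1(b). In part (b), the lower bounds are Theorem 1(c). The upper bounds $2^k$, $\rho$ and $\sqrt\rho$ are Theorem 3, Lemma 1(b) and Theorem 4(a), respectively. □

**Proof of Proposition 1**

The PL inequality implies quadratic growth [13, Theorem 2]. In the norm $\|\cdot\|_L$, and with a unique minimizer $w^*$, this states that $\Delta(w)\ge\|w-w^*\|_L^2/(2\kappa)$.

Let $D=\kappa\|\nabla f(0)\|$, which we may assume is positive. By (A.4), $\Delta(0)\le D^2/(2\kappa)$, so $\|w^*\|_L\le D$. Choose $v$ in layer $i$ with $\|v\|=4D$, and put $V=\|v\|_L\ge4D$. Quadratic growth and (A.3) give

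$$\frac{V^2}{4\kappa}\le\frac{(V-D)^2-D^2}{2\kappa}\le f(v)-f(0)\le DV+\frac{V^2}2\le\frac{3V^2}4.$$

The function $t\mapsto\langle\nabla f(tv),v\rangle$ is $V^2$-Lipschitz. Its left Riemann sum $I$ on $[0,1]$ with $\lceil4\kappa\rceil$ equal intervals is therefore within $V^2/(8\kappa)$ of $f(v)-f(0)$. Thus $\ell_i=I/\|v\|^2$ lies in $[L_i/(8\kappa),L_i]$.

Computing all the $\ell_i$ takes $O(k\kappa)$ queries. By Lemma 1(a) and (4), each step with rates $1/(8\kappa\ell_i)$ then multiplies $\Delta$ by at most $1-1/(8\kappa^2)$. □

**Lemma 5** *For an $(M,\mu,R)$-lock, the function $F=F_{S,h}$ in (A.2) has minimum 0 and satisfies $\frac12\|r_S\|^2\le F\le0.53\|r_S\|^2$. Suppose also that $\lambda=\kappa\mu/2\ge4$ and $H(h)\le\kappa\mu\rho/(16R^2)$. Then $F/\lambda\in\mathcal F(L,\kappa)$, where $L_i=1$ on $S$ and $L_i=\rho$ elsewhere.*

*Proof* Write $r=r_S(w)$. The two-sided bound follows from $0\le\psi(t)\le3t$ and $0\le h\le1/100$. Since $J_S$ is invertible, $r$ vanishes at some point, so the minimum is 0.

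For a direction $v$, put $A=\|Jv\|$ and $B=\langle e_S,v\rangle$. Then $A\le\|v\|$ and $|B|\le2R\|v_{S^c}\|$. Differentiating twice,

$$v^\top\nabla^2F\,v=A^2+h\big(4\psi''\langle r,Jv\rangle^2+2\psi'A^2\big)+4\psi'h'\langle r,Jv\rangle B+\psi h''B^2.$$

The factors $\psi'$ and $\psi''$ vanish unless $\|r\|\le1$. Using $12A|h'B|\le\frac12A^2+72h'^2B^2$, we obtain

$$|v^\top\nabla^2F\,v|\le1.42A^2+12A|h'B|+|h''|B^2\le2\|v\|^2+4R^2H(h)\|v_{S^c}\|^2.$$

Since $2\le\lambda/2$ and $4R^2H(h)\le\lambda\rho/2$, the right side is at most $\lambda\|v\|_L^2$. This proves (3) for $f=F/\lambda$.

Since $e_S$ vanishes on $S$, we have $\nabla_SF=(1+2\psi'h)J_S^\top r$, and $\psi'h\ge0$. Hence

$$\|\nabla f\|_*^2\ge\frac{\mu\|r\|^2}{\lambda^2}\ge\frac\mu\lambda f=\frac2\kappa f,$$

which is (4). □

The last lemma is a smooth, bounded version of the constructions in [20].

**Lemma 6**

*(a) For any $N\ge1$ real numbers, there is a $C^\infty$ function $h:\mathbb R\to[0,1/100]$ with $H(h)\le4000N$ and $h'=1$ near each of them.*

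*(b) For $p\in(0,1)$, there is a random $C^\infty$ function $h:\mathbb R\to[0,1/100]$ with $H(h)\le4000/p^2$ such that, for each fixed $y$, $h'=1$ near $y$ with probability at least $1-p$.*

*Proof* (a) Let $a=1/(400N)$, and let $U$ be the open $2a$-neighborhood of the given numbers. Its measure is at most $1/100$. Define

$$\omega(y)=\int_0^1\mathbf 1_U(y-at)\,\psi'(t)\,dt,\qquad h(y)=\int_{-\infty}^y\omega.$$

The function $\omega$ is the convolution of $\mathbf 1_U$ with the smooth probability density $\psi'(\cdot/a)/a$. So it is smooth, takes values in $[0,1]$, and has integral at most $1/100$. It equals 1 within distance $a$ of each given number. Finally, $|\omega'|\le9/a=3600N$, so $H(h)\le72+3600N\le4000N$.

(b) Let $\vartheta$ be uniform on $[0,1)$, and let $t(y)$ be the fractional part of $200y+\vartheta$. Put

$$h(y)=\frac{1+t(y)-\psi(t(y)/p)}{200}.$$

The values and all derivatives agree at $t=0$ and $t=1$, so $h$ is smooth. Its values lie in $[0,1/100]$. We have $h'=1-\psi'(t/p)/p$, so $|h'|\le3/p$ and $|h''|\le1800/p^2$. Thus $H(h)\le2448/p^2$. Finally, $h'=1$ near $y$ whenever $t(y)\in(p,1)$, which has probability $1-p$. □
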